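# Noise Reduction Beyond Output Perturbation: Near-Lossless Gradual Release for Every Regularized Convex Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduction lets an analyst view increasingly accurate private models while paying only for the last one. It was introduced for empirical risk minimization, where it has so far required adding noise to a fixed statistic, such as the minimizer. For general convex losses, the resulting excess risk can be polynomially worse than optimal. Whitehouse et al. (2022) asked how to go beyond this, in particular to objective perturbation. We answer their question for all $\ell_2$-regularized convex Lipschitz losses, smooth or not. We analyze a diffusion that equals their Brownian mechanism for linear losses and obeys the same privacy boundaries for all losses. At every privacy level, its expected excess risk is within a factor $5/4+o(1)$ of the minimax risk of mechanisms designed for that level alone, and this also holds with high probability. Averaged over levels, the factor is $1+o(1)$, so gradual release is lossless including the leading constant. We also show that objective perturbation itself has no noise reduction: at small privacy budgets, no coupling of its outputs improves on composition. For smooth losses and large samples, however, a vanishing relative change to its noise removes this obstruction.

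## 1 Introduction

An analyst training a private model often knows the accuracy she needs but not the privacy budget it will take. *Noise reduction* addresses this by releasing a sequence of improving models, any prefix of which is as private as its final element. Koufogiannis et al. (2016) constructed such releases for additive noise. Ligett et al. (2017) applied them to empirical risk minimization (ERM), and Whitehouse et al. (2022) developed the Gaussian version, the Brownian mechanism, with guarantees under adaptive stopping. Andersson et al. (2025) treated further additive noise families.

These methods perturb a fixed statistic. For general convex losses the natural statistic is the minimizer, and perturbing it can lose a factor that grows linearly in the sample size. Optimal rates come instead from objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), noisy gradient descent (Bassily et al., 2014), or the regularized exponential mechanism (Gopi et al., 2022). Whitehouse et al. left open how to combine noise reduction with such methods.

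Two generic alternatives exist. Rerunning a mechanism with doubling budgets costs a factor of four, which is the cost that noise reduction was designed to remove. Ghazi et al. (2025) tune the budget of any pure private mechanism at a factor of about two, but they release only the selected model, so the analyst cannot inspect the earlier ones.

**Contributions and paper outline.** In Section 3 we define the *Brownian gradient mechanism*. It solves the optimality condition of objective perturbation with the gradient replaced by its running average. Our main result, Theorem 3.3, bounds its excess risk at every privacy level in terms of a benchmark $\mathcal R$.

In Section 4 we show that no mechanism beats $(1-o(1))\mathcal R$, even if it makes a single release at a budget known in advance. Gradual release therefore costs at most $25\%$ at each level and asymptotically nothing on average. As the table shows, our bound at each level also improves on the best one-shot bound we know of for nonsmooth losses.

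| Method | Gradual | Worst-case bound on excess risk, in units of $\mathcal R$ |
|---|---|---|
| Brownian mechanism on the minimizer | yes | unbounded |
| Gopi et al. (2022), with doubling | yes | $8$ |
| Noisy gradient descent with the averaging of Lacoste-Julien et al. (2012), small steps | yes | $4$ |
| Gopi et al. (2022) | no | $2$ |
| **Theorem 3.3, at each level** | yes | $5/4$ |
| **Theorem 3.3, averaged over levels** | yes | $1+o(1)$ |
| **Lower bound, Theorem 4.1** | either | $1-o(1)$ |

In Section 5 we turn to objective perturbation itself. Releasing it at $k$ levels can cost essentially the sum of the $k$ budgets, however the noise is correlated. For smooth losses, an averaged form of our mechanism approximates it and pays only for the last level.

Several ingredients are known. In discrete time, our mechanism is noisy gradient descent with the step sizes of Shalev-Shwartz et al. (2007). Andersson et al. (2025) and Räisä et al. (2025) observed that the Brownian mechanism is a running average of Gaussian queries. Ganesh et al. (2022) bounded the privacy of whole Langevin paths, and our privacy proof uses a time change similar to that of Smith and Thakurta (2022).

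The new part is the accuracy analysis. The standard last-iterate bound (Shamir and Zhang, 2013) loses the logarithm of the number of steps, and so diverges in continuous time. For general subgradient oracles this loss is necessary (Harvey et al., 2019), under any horizon-free step sizes (de Feo, 2027). We avoid it through an integration by parts formula that uses the Gaussian noise.

## 2 Preliminaries

**Privacy budgets, privacy loss, and gradual release.** Fix a symmetric neighboring relation $x\sim x'$ on datasets. A mechanism $M$ has *budget* $s$ if it is $(s/2)$-zCDP (Bun and Steinke, 2016). The Gaussian mechanism with sensitivity $\Delta$ and variance $\Delta^2/s$ has budget $s$.

Our lower bounds use only the consequence $\mathrm{KL}(M(x)\|M(x'))\le s/2$. Our mechanisms satisfy the stronger property of $\sqrt s$-Gaussian differential privacy (GDP). This means that they satisfy every $(\epsilon,\delta)$ guarantee of that Gaussian mechanism (Dong et al., 2022).

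The *privacy loss* $\mathcal L(x,x')$ is the log-likelihood ratio between $M(x)$ and $M(x')$, evaluated at $M(x)$. A mechanism is *$(\mathcal E,\delta)$-ex-post private* if $\mathbb P(\mathcal L(x,x')>\mathcal E(M(x)))\le\delta$ for all $x\sim x'$. A process $(\theta_s)_{s>0}$ is a *gradual release* if, for every $s$, the entire path $(\theta_r)_{r\le s}$ has budget $s$.

**Background on Regularized Risk Minimization.** We write $|\cdot|$ for the Euclidean norm. Each dataset defines an objective on $\mathbb R^d$,
$$F_x(\theta)=L_x(\theta)+\tfrac\lambda2|\theta|^2,\qquad \lambda>0 .$$
Throughout, $L_x$ is convex and has a bounded Borel subgradient selection $g_x$ satisfying
$$|g_x(\theta)-g_{x'}(\theta)|\le\Delta\qquad\text{for all }\theta\text{ and all }x\sim x'.$$
The main example is $L_x=\sum_i\ell(\cdot\,;x_i)$ with convex $\Delta$-Lipschitz losses, where neighbors differ by deleting or blanking a record.

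Let $\theta^*_x$ be the minimizer and $G_x=F_x-\min F_x$ the excess risk. Our benchmark is
$$\mathcal R(s):=\frac{d\Delta^2}{2\lambda s}.$$

The minimizer has sensitivity $\Delta/\lambda$, so at budget $s$ the Brownian mechanism releases $\theta_x^*+\mathcal N(0,\frac{\Delta^2}{\lambda^2s}I)$. If $L_x$ is linear, this has expected excess risk $\mathcal R(s)$. If $L_x(\theta)=n\Delta|\theta|$, the excess risk is larger by a factor of order $n\sqrt{s/d}$.

*Objective perturbation at level $s$* releases the minimizer of $F_x+\langle\xi,\cdot\rangle$, where $\xi\sim\mathcal N(0,\frac{\Delta^2}{s}I)$.

## 3 The Brownian Gradient Mechanism: Noise Reduction for Convex Objectives

Let $W$ be a standard $d$-dimensional Brownian motion. Objective perturbation with $\xi=\Delta W_s/s$ solves $g_x(\theta)+\lambda\theta+\Delta W_s/s=0$. We replace the gradient in this equation by its average over all earlier releases.

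**Definition 3.1.** The *Brownian gradient mechanism* releases the process $(\theta_s)_{s>0}$ satisfying
$$\frac1s\int_0^sg_x(\theta_r)\,dr+\lambda\theta_s+\frac{\Delta W_s}{s}=0 .$$
Equivalently,
$$dY_s=g_x(\theta_s)\,ds+\Delta\,dW_s,\qquad Y_0=0,\qquad \theta_s=-\frac{Y_s}{\lambda s}.\tag{1}$$

The equation for $Y$ has bounded Borel drift, so it has a unique strong solution (Veretennikov, 1981). The mechanism requires no horizon and has no tuning parameter. For linear $L_x$ it gives $\theta_s=\theta_x^*-\Delta W_s/(\lambda s)$, which by time inversion is exactly the Brownian mechanism.

**Theorem 3.2.** *For every $s$, the path $(\theta_r)_{r\le s}$ is $\sqrt s$-GDP. Further, let $B$ be a scalar Brownian motion, and let $\psi$ be nondecreasing with*
$$\mathbb P\big(\exists s\ge0:B_s+s/2>\psi(s)\big)\le\delta .$$
*Then, for every bounded stopping time $\tau$ of the released process, $(\theta_r)_{r\le\tau}$ is $(\psi(\tau),\delta)$-ex-post private.*

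Both privacy boundaries of Whitehouse et al. (2022, Theorem 3.6) are nondecreasing when written in terms of $s$, so they apply unchanged. The linear one reads $\psi(s)=s/2+\kappa s+\log(1/\delta)/(2\kappa)$ for $\kappa>0$. For linear losses, $\theta_s$ alone can be exactly $\sqrt s$-GDP. In the worst case, then, the whole path has the same guarantee as its endpoint.

We now state the main result.

**Theorem 3.3.** *For every dataset $x$, the Brownian gradient mechanism satisfies the following.*

1. **(Each level)** *For all $s>0$, we have $\mathbb E\,G_x(\theta_s)\le\frac54\mathcal R(s)$. For all $t>0$, with probability at least $1-e^{-t}$,*
$$G_x(\theta_s)\le\Big(\frac54+4\sqrt{\frac td}+\frac{4t}d\Big)\mathcal R(s).$$
2. **(Average over levels)** *For all $0<a<b$,*
$$\frac1{\log(b/a)}\int_a^b\frac{\mathbb E\,G_x(\theta_s)}{\mathcal R(s)}\,\frac{ds}s\le1+\frac1{\log(b/a)}.\tag{2}$$
3. **(Distance)** *There is a process $(\rho_s)$ with the law of $(|W_s|)$ such that, almost surely, $|\theta_s-\theta_x^*|\le\Delta\rho_s/(\lambda s)$ for all $s>0$.*

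None of these bounds depends on the size of $g_x$ or on any smoothness constant. Part 3 says that, under a coupling, our mechanism is never farther from the minimizer than the Brownian mechanism.

We prove both theorems in Appendix B. Part 1 is the difficult one. In the time $\log s$, the process is a Langevin diffusion that cools as fast as it mixes, so it need not be near its Gibbs distribution. We express its departure from equilibrium through the derivative of the path with respect to the noise scale. Convexity bounds this derivative by a Bessel process, which contributes the extra $1/4$.

A union bound gives a guarantee under adaptive stopping.

**Corollary 3.4.** *Let $\tau$ be a stopping time of the released process taking values in a fixed set of $N$ levels, and let $t=\log(N/p)$ with $p\in(0,1)$. Then $(\theta_r)_{r\le\tau}$ is $(\psi(\tau),\delta)$-ex-post private, and with probability at least $1-p$,*
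$$G_x(\theta_\tau)\le\big(\tfrac54+4\sqrt{t/d}+4t/d\big)\mathcal R(\tau).$$

**Implementation.** The Euler scheme for (1) with step $h$ starts from $\hat\theta_0=0$. With independent $\zeta_k\sim\mathcal N(0,\frac{\Delta^2}{h}I)$, it sets
$$\hat\theta_{(k+1)h}=\hat\theta_{kh}-\frac{g_x(\hat\theta_{kh})+\lambda\hat\theta_{kh}+\zeta_k}{\lambda(k+1)} .$$

**Proposition 3.5.** *For every $h$, Theorem 3.2 holds for the Euler scheme at the levels $s=kh$. Let $\Lambda=\sup|g_x|$. When both processes are driven by the same Brownian motion, at these levels*
$$\mathbb E|\hat\theta_s-\theta_s|^2\le\frac{8\Lambda(\Lambda h+\Delta\sqrt{dh})}{\lambda^2s}.$$

Thus privacy is exact for every step size, and polynomially many steps make the discretization error negligible.

Constraints can be handled by a penalty. Given a closed convex set $K\ni0$ and a public bound $\Lambda$ on $|g_x|$, add $\Lambda\operatorname{dist}(\cdot,K)$ to $L_x$ and project each release onto $K$. Projection does not increase the penalized objective, so the risk bounds carry over.

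## 4 Comparing Gradual Release with One-Shot Release

Let $\mathcal X_{n,k}=(\{\pm1\}^k\cup\{0\})^n$. Two datasets are neighbors if one is obtained from the other by replacing a record with the blank record $0$.

**Theorem 4.1.** *On $\mathcal X_{n,d}$, take the loss $\ell(\theta;z)=-\Delta\langle z,\theta\rangle/\sqrt d$, and let $x$ be uniform on $(\{\pm1\}^d)^n$. Every mechanism $M$ with budget $s$ satisfies*
$$\mathbb E\,G_x(M(x))\ge\Big(1-\frac sd-4\sqrt{\frac d{ns}}\Big)\mathcal R(s).$$

The order of this bound is familiar from Bassily et al. (2014), but we need the leading constant. The proof, in Appendix C, is a tracing argument in the style of Dwork et al. (2015).

When $s\ll d\ll ns$, Theorem 3.3 is within $5/4+o(1)$ of this bound at each level. The hard distribution does not depend on $s$, so we may also integrate over levels and let $n\to\infty$.

**Corollary 4.2.** *Let $0<a<b\le d$. Consider the minimax value of the left side of (2), in the worst case over the problems of Section 2. This value lies within $1/\log(b/a)$ of $1$ for gradual releases. The same is true for families in which each $\theta_s$ has budget $s$ individually, with no constraint on their joint privacy.*

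Hence joint privacy of all the releases costs nothing to first order as $b/a\to\infty$, in every dimension.

## 5 Reducing the Noise of Objective Perturbation

One might hope to keep the output distributions of objective perturbation and only choose a good coupling. The next theorem rules this out.

**Theorem 5.1.** *Fix levels $0<s_1<\dots<s_k$ and $\eta>0$. There are an integer $n$ and ERM problems on $\mathcal X_{n,k}$ in dimensions $d\to\infty$, with smooth convex Lipschitz losses, $\lambda=1$ and $\Delta=1+o(1)$, for which the following holds. Let $\mathrm{OP}_j$ denote objective perturbation with noise $\mathcal N(0,I/s_j)$.*

1. *Each $\mathrm{OP}_j$ is within total variation $o(1)$, on every dataset, of a $\sqrt{s_j}$-GDP mechanism.*
2. *Suppose a mechanism has $k$ outputs, and its $j$th output is within total variation $o(1)$ of $\mathrm{OP}_j$ for every $j$ and every dataset. Then, for large $d$, its budget is at least*
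$$\sum_{j=1}^k\frac{s_j}{1+s_j}-\eta .$$

Independent runs of the mechanisms in part 1 cost $\sum_js_j$. For small budgets, composition is therefore optimal to first order, whereas noise reduction would cost only $s_k$.

This obstruction depends on matching the distributions in total variation. It disappears if we allow a small relative change in the perturbation. For a gain $c\ge1$, replace the last equation in (1) by
$$\theta_s=-\frac{c}{\lambda s^{c}}\int_0^sr^{c-1}\,dY_r,\qquad\text{and put}\qquad\bar\theta_s=\frac1s\int_0^s\theta_r\,dr .\tag{3}$$
The case $c=1$ is Definition 3.1. Combining larger steps with averaging is the idea of Polyak and Juditsky (1992).

**Theorem 5.2.** *Theorem 3.2 holds for the process (3). Suppose that $0\preceq\nabla^2L_x\preceq M_2I$ and that $\nabla^2L_x$ is $M_3$-Lipschitz in operator norm. Set*
$$\nu=\Delta\sqrt{d/s},\qquad\omega=3c^{-1/2}+9c^{3/4}\sqrt{M_2M_3\nu/\lambda^3}.$$
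*Then $\bar\theta_s$ exactly minimizes $F_x+\langle\xi_s,\cdot\rangle$ for a random vector $\xi_s$ satisfying*
$$\mathbb E|\xi_s-\Delta W_s/s|^2\le\omega^2\,\mathbb E|\Delta W_s/s|^2 .$$
*In particular, $\mathbb E\,G_x(\bar\theta_s)\le(1+\omega)^2\mathcal R(s)$.*

For example, take logistic regression on $n$ unit-norm records with $\lambda$ proportional to $n$. Then $M_2M_3\nu/\lambda^3=O(\sqrt{d/s}/n)$. If $n\gg\sqrt{d/a}$, a single slowly growing $c$ makes $\omega=o(1)$ at all levels $s\ge a$. The factor $5/4$ then improves to $1+o(1)$ at every such level. We prove both theorems in Appendix D.

## 6 Conclusion

We have shown that noise reduction extends to every $\ell_2$-regularized convex Lipschitz risk, with the privacy boundaries of the Brownian mechanism. Its excess risk is within $5/4+o(1)$ of the one-shot optimum at each level and is optimal on average. Exact objective perturbation admits no such release, while a close approximation does for smooth losses.

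Some questions remain. For nonsmooth losses we have not determined the exact price of gradual release at a single level; asymptotically it lies between $1$ and $5/4$. Our upper bounds hold for every neighboring relation, but the matching constant is proved only for blanking a record. Finally, we keep $\lambda$ fixed as the budget grows, and we do not treat pure differential privacy.

## A Background on Stochastic Calculus

We use Itô's formula, Girsanov's theorem for bounded drifts, and the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999). The last states that a continuous local martingale starting at $0$, with quadratic variation $A$, equals $(B_{A_s})$ for a Brownian motion $B$ on a possibly enlarged space. Each $A_s$ is a stopping time of a filtration in which $B$ is a Brownian motion.

We also need a standard comparison.

**Lemma A.1 (Bessel Comparison).** *Let $dZ_s=-v_s\,ds+dW_s$ in $\mathbb R^d$ with $Z_0=0$. Suppose $v$ is adapted and locally integrable, and $\langle Z_s,v_s\rangle\ge0$. Then $|Z_s|\le\rho_s$ for all $s$, for a process $\rho$ with the law of $|W|$.*

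*Proof.* The process $U=|Z|^2$ satisfies $dU=(d-2\langle Z,v\rangle)\,ds+2\sqrt U\,dB$ for a scalar Brownian motion $B$. Let $U'$ be the squared Bessel process of dimension $d$ driven by $B$ and started at $0$.

Since $(\sqrt U-\sqrt{U'})^2\le|U-U'|$, the local time of $U-U'$ at zero vanishes (Revuz and Yor, Lemma IX.3.3). By Tanaka's formula, $(U-U')^+$ is a nonnegative local supermartingale starting at $0$, so it is identically zero. Take $\rho=\sqrt{U'}$. ∎

## B Proofs From Section 3

**Proof of Theorem 3.2.** The paths of $\theta$ and $Y$ determine each other without reference to the data. Put $v_r=(g_x-g_{x'})(\theta_r)/\Delta$, so that $|v_r|\le1$. By Girsanov's theorem, the privacy loss of the path up to $s$ is
$$\mathcal L_s=\int_0^s\langle v_r,dW_r\rangle+\tfrac12A_s,\qquad A_s=\int_0^s|v_r|^2dr\le s .$$
The same formula holds at bounded stopping times. Write $\mathcal L_s=B_{A_s}+A_s/2$.

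The process $e^{-B_r-r/2}$ is a martingale, and $y\mapsto(1-e^\epsilon y)^+$ is convex. Optional sampling therefore gives
$$\mathbb E\big(1-e^{\epsilon-\mathcal L_s}\big)^+\le\mathbb E\big(1-e^{\epsilon-B_s-s/2}\big)^+ .$$
The two sides are the optimal values of $\delta$ at $\epsilon$ for our path and for the Gaussian mechanism with budget $s$. This proves GDP.

If $\mathcal L_\tau>\psi(\tau)$, then monotonicity of $\psi$ gives $B_{A_\tau}+A_\tau/2>\psi(A_\tau)$. This event has probability at most $\delta$. ∎

We next study a smooth annealed diffusion. Let $F=L+|\cdot|^2/2$, where $L$ is convex and smooth, with bounded derivatives of every positive order. Let $\theta^\circ$ minimize $F$, and put $G=F-F(\theta^\circ)$ and $T_u=e^{-u}/2$. For $u\ge u_0$ and a Brownian motion $\widetilde W$, define
$$dX_u=-\nabla F(X_u)\,du+\sqrt{2T_u}\,d\widetilde W_u,\tag{4}$$
$$dV_u=-\nabla^2F(X_u)V_u\,du-\tfrac12\sqrt{2T_u}\,d\widetilde W_u .\tag{5}$$
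Here $V_{u_0}=0$, and $X_{u_0}$ is independent of the noise, with density proportional to $e^{-F/T_{u_0}}$. Both processes have finite moments of all orders.

**Lemma B.1 (Integration by Parts).** *For every smooth compactly supported vector field $\Xi$ and every $u\ge u_0$,*
$$\mathbb E\big[T_u\operatorname{div}\Xi(X_u)-\langle\nabla F(X_u),\Xi(X_u)\rangle\big]=\mathbb E\langle\Xi(X_u),V_u\rangle .$$

*Proof.* **Step 1: a commutation relation.** Define
$$\mathcal A_u=T_u\sum_j\partial_j^2-\langle\nabla F,\nabla\rangle,\qquad\mathcal D_u\Xi=T_u\operatorname{div}\Xi-\langle\nabla F,\Xi\rangle,$$
where $\mathcal A_u$ acts coordinatewise on vector fields. Write derivatives of $F$ as subscripts and sum over repeated indices. Then
$$\mathcal A(\partial_i\Xi_i)=\partial_i(\mathcal A\Xi_i)+F_{ij}\partial_j\Xi_i,$$
$$\mathcal A(F_i\Xi_i)=F_i\mathcal A\Xi_i+(TF_{ijj}-F_jF_{ij})\Xi_i+2TF_{ij}\partial_j\Xi_i .$$
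Subtracting the second line from $T$ times the first gives
$$\mathcal A_u\mathcal D_u\Xi=\mathcal D_u\big(\mathcal A_u\Xi-\nabla^2F\,\Xi\big).\tag{6}$$
This is the adjoint of the classical commutation between the gradient and the generator (Bakry et al., 2014).

**Step 2: transporting the field backwards.** Fix a terminal time $u_1$. Let $X_{u,u_1}(\theta)$ be the flow of (4) started from $\theta$ at time $u$, and let $J_{u,u_1}(\theta)$ be its Jacobian. Set
$$\Xi_u(\theta)=\mathbb E\big[J_{u,u_1}(\theta)^\top\,\Xi(X_{u,u_1}(\theta))\big].$$

The noise is additive, so the spatial derivatives of the flow solve linear ordinary differential equations with bounded coefficients. In particular, $\partial_tJ_{u,t}=-\nabla^2F(X_{u,t})J_{u,t}$. Hence $\Xi_u$ and all its spatial derivatives are bounded on $[u_0,u_1]$. Kolmogorov's backward equation for the pair $(X,J)$ gives
$$(\partial_u+\mathcal A_u)\Xi_u=\nabla^2F\,\Xi_u,\qquad\Xi_{u_1}=\Xi.\tag{7}$$

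**Step 3: comparing the two sides.** All integrands below have at most polynomial growth, so the stochastic integrals have mean zero. By Itô's formula, (6), (7) and $\partial_uT_u=-T_u$,
$$\frac d{du}\mathbb E\,\mathcal D_u\Xi_u(X_u)=-T_u\,\mathbb E\operatorname{div}\Xi_u(X_u).$$
By (5) and (7), the drift of $\langle\Xi_u(X_u),V_u\rangle$ is
$$\langle\nabla^2F\,\Xi_u,V_u\rangle-\langle\Xi_u,\nabla^2F\,V_u\rangle-T_u\operatorname{div}\Xi_u ,$$
where the last term is the cross variation. The first two terms cancel because the Hessian is symmetric.

Thus $\mathbb E\,\mathcal D_u\Xi_u(X_u)$ and $\mathbb E\langle\Xi_u(X_u),V_u\rangle$ have the same derivative. At $u_0$ the second vanishes because $V_{u_0}=0$. The first vanishes because $e^{-F/T}\mathcal D\Xi=T\operatorname{div}(e^{-F/T}\Xi)$. So they agree at $u_1$. ∎

The lemma holds for all vector fields, including those that are not gradients. This is what gives concentration in the next lemma.

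**Lemma B.2.** *Fix $u\ge u_0$, and write $T=T_u$ and $G=G(X_u)$. Then $\mathbb EG\le\frac54Td$, and for $0<\gamma\le\frac14$,*
$$\log\mathbb E\,e^{\gamma G/T}\le d\big(\tfrac54\gamma+4\gamma^2\big).\tag{8}$$

*Proof.* **Step 1: bounding $V$.** In the time $s=e^u$, we have $\sqrt{2T_u}\,d\widetilde W_u=dW_s/s$ for a Brownian motion $W$. The process $Z_s=-2sV_{\log s}$ starts from $0$ at time $e^{u_0}$ and satisfies
$$dZ_s=-s^{-1}\nabla^2L(X_{\log s})\,Z_s\,ds+dW_s .$$
By Lemma A.1, $|Z_s|^2$ is stochastically dominated by $s\chi_d^2$. Since $T=1/(2s)$, it follows that $|V_u|^2$ is dominated by $\frac T2\chi^2_d$.

**Step 2: a weighted inequality.** Let $0\le\gamma\le\frac14$, and let $\varphi$ be smooth, positive and bounded, with $0\le T\varphi'\le\gamma\varphi$. Apply Lemma B.1 to the field $\theta\mapsto\varphi(G(\theta))(\theta-\theta^\circ)$. This is justified by multiplying the field by a smooth cutoff and using dominated convergence.

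Put $y=X_u-\theta^\circ$ and $P=\langle\nabla F(X_u),y\rangle$. We obtain
$$\mathbb E\big[(\varphi(G)-T\varphi'(G))P\big]=\mathbb E\big[\varphi(G)(Td-\langle y,V_u\rangle)\big].$$
Strong convexity gives $P\ge G+|y|^2/2$, so the left side is at least $(1-\gamma)\mathbb E[\varphi(G)(G+|y|^2/2)]$. Also,
$$-\langle y,V_u\rangle-\frac{1-\gamma}{2}|y|^2\le\frac{|V_u|^2}{2(1-\gamma)} .$$
Therefore
$$\mathbb E[\varphi(G)(G-Q)]\le0,\qquad Q:=\frac{Td}{1-\gamma}+\frac{|V_u|^2}{2(1-\gamma)^2}.\tag{9}$$
Taking $\gamma=0$ and $\varphi=1$ gives $\mathbb EG\le Td+Td/4$.

**Step 3: exponential moments.** For $\gamma>0$, take $\varphi_N(z)=(e^{-\gamma z/T}+1/N)^{-1}$, which satisfies the conditions of Step 2. Its primitive $\Phi_N(z)=\int_0^z\varphi_N$ is convex, so
$$\Phi_N(G)-\Phi_N(Q)\le\varphi_N(G)(G-Q).$$
By (9), $\mathbb E\Phi_N(G)\le\mathbb E\Phi_N(Q)$. Monotone convergence and Step 1 now give
$$\mathbb E\,e^{\gamma G/T}\le\mathbb E\,e^{\gamma Q/T}\le e^{\gamma d/(1-\gamma)}(1-q)^{-d/2},\qquad q=\frac\gamma{2(1-\gamma)^2}.$$
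For $\gamma\le\frac14$ we have $\frac\gamma{1-\gamma}\le\gamma+\frac43\gamma^2$ and $q\le\min(\gamma,\frac\gamma2+2\gamma^2)$. Together with $-\log(1-q)\le q+q^2$, these give (8). ∎

**Proof of Theorem 3.3.** Substitute $\theta=\theta^*_x+(\Delta/\lambda)\vartheta$ and use the objective $(\lambda/\Delta^2)G_x$. Its unregularized part has the bounded subgradient $(g_x+\lambda\theta_x^*)/\Delta$, and (1) keeps its form.

We may thus assume that $\lambda=\Delta=1$, that $\theta^*_x=0$, and that $G_x=L+|\cdot|^2/2$ with $L(0)=0$ and $0\in\partial L(0)$. After changing the sign of $W$, the process $Z_s=s\theta_s$ satisfies
$$dZ_s=-g(\theta_s)\,ds+dW_s,\qquad\text{where}\quad\langle\theta,g(\theta)\rangle\ge L(\theta)\ge0.\tag{10}$$

*Part 3* follows from (10) and Lemma A.1.

*Part 2.* Let $U_s=|Z_s|^2/(2s)$. Itô's formula gives
$$dU_s=\Big(\frac d{2s}-\frac{|\theta_s|^2}2-\langle\theta_s,g(\theta_s)\rangle\Big)ds+\langle\theta_s,dW_s\rangle .$$
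By (10), the drift is at most $\frac d{2s}-G_x(\theta_s)$. By part 3, $\mathbb EU_a\le d/2$ and the stochastic integral has mean zero on $[a,b]$. Since $U_b\ge0$,
$$\int_a^b\mathbb E\,G_x(\theta_s)\,ds\le\frac d2+\frac d2\log\frac ba .$$
This is (2), because $s\mathcal R(s)=d/2$.

*Part 1.* Let $\Lambda=\sup|g|$. Let $L^\varepsilon$ be the convolution of $L$ with a smooth probability density supported in the ball of radius $\varepsilon$. Then $L^\varepsilon$ satisfies the assumptions made before (4), and $|L^\varepsilon-L|\le\Lambda\varepsilon$.

Run (4) for $L^\varepsilon$ from $u_0=\log\varepsilon$, driven by the same $W$, and put $\theta'_s=X_{\log s}$. Then $Z'_s=s\theta'_s$ satisfies $dZ'_s=-\nabla L^\varepsilon(\theta_s')\,ds+dW_s$.

Adding the subgradient inequalities for $L$ and $L^\varepsilon$ gives
$$\langle\theta-\theta',g(\theta)-\nabla L^\varepsilon(\theta')\rangle\ge-2\Lambda\varepsilon .$$
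Hence $\frac d{ds}|Z_s-Z'_s|^2\le4\Lambda\varepsilon s$, and so
$$|Z_s-Z_s'|^2\le|Z_\varepsilon-Z'_\varepsilon|^2+2\Lambda\varepsilon s^2 .$$

Integration by parts against the initial Gibbs density gives $\mathbb E|\theta'_\varepsilon-\theta^\circ|^2\le d/(2\varepsilon)$, and $|\theta^\circ|\le\Lambda$. So both $Z'_\varepsilon$ and $Z_\varepsilon$ tend to $0$ in probability as $\varepsilon\to0$. It follows that $\theta'_s\to\theta_s$ in probability.

The smoothed excess risk converges uniformly to $G_x$. By Fatou's lemma, both bounds of Lemma B.2 therefore hold for $G_x(\theta_s)$ with $T=1/(2s)$. Since $Td=\mathcal R(s)$, the bound in expectation follows.

By (8) and Markov's inequality, with probability at least $1-e^{-t}$,
$$G_x(\theta_s)/T\le\tfrac54d+4\gamma d+t/\gamma .$$
For $\gamma=\min(\frac14,\frac12\sqrt{t/d})$, the right side is at most $\frac54d+4\sqrt{dt}+4t$. ∎

**Proof of Proposition 3.5.** Let $[s]=h\lfloor s/h\rfloor$. Interpolate the scheme by
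$$d\hat Y_s=g_x(\hat\theta_{[s]})\,ds+\Delta\,dW_s,\qquad\hat\theta_s=-\hat Y_s/(\lambda s).$$
At grid times, the Girsanov ratio depends only on the released iterates. So it is their privacy loss, and the proof of Theorem 3.2 applies.

By monotonicity of $g_x$,
$$\tfrac12\tfrac d{ds}|\hat Y_s-Y_s|^2=-\lambda s\big\langle\hat\theta_s-\theta_s,\,g_x(\hat\theta_{[s]})-g_x(\theta_s)\big\rangle\le2\Lambda\,\lambda s|\hat\theta_s-\hat\theta_{[s]}| .$$
The quantity $\lambda s|\hat\theta_s-\hat\theta_{[s]}|$ equals $|\hat Y_s|$ for $s<h$. For $s\ge h$ it is at most $|\hat Y_s-\hat Y_{[s]}|+\frac h{[s]}|\hat Y_{[s]}|$. In both cases its mean is at most $2(\Lambda h+\Delta\sqrt{dh})$. Integrating and dividing by $\lambda^2s^2$ gives the claim. ∎

## C Proofs From Section 4

**Lemma C.1.** *Let $\hat S:\mathcal X_{n,k}\to\mathbb R^k$ have budget $s$. Let $x$ be uniform on $(\{\pm1\}^k)^n$, and put $S=\sum_ix_i$ and $m_j=\mathbb E(\hat S_j-S_j)^2$. Then*
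$$\sum_{j=1}^k\frac1{1+m_j}\le\big(\sqrt s+2\sqrt{k/n}\big)^2 .$$

*Proof.* Discard coordinates with $m_j=\infty$, and put $a_j=1/(1+m_j)$. For each record $i$, define
$$e_{ij}=\hat S_j-\sum_{l\ne i}x_{lj},\qquad f_i=\sum_j\big(a_je_{ij}x_{ij}-\tfrac12a_j^2e_{ij}^2\big).$$

Suppose the mechanism is instead run with record $i$ blanked. Then $(e_{ij})_j$ is independent of $x_i$, so $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^{f_i}\le1$ in that experiment. The true joint law of $(x,\hat S)$ has KL divergence at most $s/2$ from that one. By the Donsker–Varadhan inequality, $\mathbb Ef_i\le s/2$ in the true experiment.

Let $w_j=\mathbb E[(\hat S_j-S_j)S_j]/n$, so that $|w_j|\le\sqrt{m_j/n}$. Since $e_{ij}=\hat S_j-S_j+x_{ij}$,
$$\frac1n\sum_i\mathbb E\,e_{ij}x_{ij}=1+w_j,\qquad\frac1n\sum_i\mathbb E\,e_{ij}^2=1+m_j+2w_j .$$
Averaging over $i$ and using $a_jm_j\le1$ gives
$$\frac s2\ge\sum_j\Big(\frac{a_j}2+a_j(1-a_j)w_j\Big)\ge\sum_j\Big(\frac{a_j}2-\sqrt{\frac{a_j}n}\Big).$$
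With $A=\sum_ja_j$, Cauchy–Schwarz yields $A\le s+2\sqrt{kA/n}$. Hence $\sqrt A\le\sqrt s+2\sqrt{k/n}$. ∎

**Proof of Theorem 4.1.** The minimizer is $\Delta S/(\lambda\sqrt d)$. Put $\hat S=\lambda\sqrt d\,M(x)/\Delta$, and let $\bar m$ be the average of the $m_j$. Then $\mathbb E\,G_x(M(x))=\frac{\Delta^2}{2\lambda}\bar m$.

By Jensen's inequality and Lemma C.1,
$$\frac d{1+\bar m}\le s\Big(1+2\sqrt{\frac d{ns}}\Big)^2 .$$
Since $(1+2z)^{-2}\ge1-4z$ for $z\ge0$, we get $\bar m\ge\frac ds\big(1-4\sqrt{d/(ns)}\big)-1$, as claimed. ∎

## D Proofs From Section 5

**Proof of Theorem 5.1.** In high dimension, different noise levels place the output in disjoint spherical shells. We build a loss that reveals a different attribute of the record in each shell.

**Step 1: the losses.** Let $\sigma_j=s_j^{-1/2}$. Choose the following smooth functions.

- Functions $\phi_1,\dots,\phi_k$ with disjoint compact supports in $(0,\infty)$, such that $\phi_j=1$ near $\sigma_j$. Put $\phi_z=\sum_jz_j\phi_j$.
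- A function $w$ on $[0,\infty)$ that vanishes near $0$, such that $w''$ is compactly supported and $w''\ge\sum_j|\phi_j''|$.
- A convex function $H$ with $H'(y)=\operatorname{sign}(y)$ for $|y|\ge1$.

Write $q=|\theta|/\sqrt d$, and let $e_1$ be the first basis vector. For $z\in\{\pm1\}^k$, define
$$\ell(\theta;0)=d^{1/4}w(q),\qquad\ell(\theta;z)=H\big(\langle e_1,\theta\rangle-d^{1/4}\phi_z(q)\big)+d^{1/4}w(q).$$

For $|p|\le1$, the function $w-p\phi_z$ is convex and nondecreasing, so $(w-p\phi_z)(q)$ is convex in $\theta$. Moreover, $H(y)=\sup_{|p|\le1}(py-H^*(p))$, where $H^*$ is the convex conjugate. Thus each loss is a supremum of convex functions, and is convex.

The losses are smooth, and all radial terms have gradients of size $O(d^{-1/4})$. So the losses and the differences $\ell(\cdot\,;z)-\ell(\cdot\,;0)$ are $(1+o(1))$-Lipschitz.

**Step 2: a single level.** Fix $n$ and let $d\to\infty$. The output $\theta$ of $\mathrm{OP}_j$ satisfies $\theta+\nabla L_x(\theta)=-\xi$, so $|\theta+\xi|\le2n$ for large $d$.

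With probability $1-o(1)$, uniformly in $x$, it follows that $q$ lies in an open interval on which $\phi_j=1$, and that $|\langle e_1,\theta\rangle|\le d^{1/4}-1$. On this event, $\nabla\ell(\theta;z)=-z_je_1+\nabla\ell(\theta;0)$ for every record $z$. Therefore
$$\Gamma(\theta)=S_je_1-\xi,\qquad\text{where }\Gamma(\theta):=\theta+n\nabla\ell(\theta;0).$$

The map $\Gamma$ does not depend on the data. It is a bijection, being the gradient of a smooth strongly convex function. Since $S_j$ has sensitivity $1$, the mechanism $\Gamma^{-1}(S_je_1-\xi)$ is $\sqrt{s_j}$-GDP. This proves part 1.

**Step 3: all levels.** Take a mechanism as in part 2, with budget $s$ and outputs $\theta^{(1)},\dots,\theta^{(k)}$. Let $\hat S_j$ be $\langle e_1,\Gamma(\theta^{(j)})\rangle$ clipped to $[-n,n]$.

Clipping does not increase the error and bounds it by $2n$, so Step 2 gives $m_j\le1/s_j+o(1)$. The vector $\hat S$ has budget $s$ by post-processing. Lemma C.1 then yields
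$$\sum_j\frac{s_j}{1+s_j}-o(1)\le\big(\sqrt s+2\sqrt{k/n}\big)^2 .$$
Choosing $n$ large in terms of $k$ and $\eta$ proves part 2. ∎

**Proof of Theorem 5.2.** In (3), $\theta$ is an adapted, invertible, data-independent functional of $Y$, and the drift of $Y$ is bounded. Girsanov's theorem gives existence and uniqueness in law, and the proof of Theorem 3.2 applies unchanged.

Put $y_r=\theta_r-\theta_x^*$. Then
$$d(r^cy_r)=-\frac{c\,r^{c-1}}\lambda\Big[\big(g_x(\theta_r)-g_x(\theta_x^*)\big)dr+\Delta\,dW_r\Big].$$
Apply Lemma A.1 after a deterministic time change. It shows that $|y_r|^2$ is stochastically dominated by $\frac{c^2\Delta^2}{\lambda^2(2c-1)r}\chi_d^2$. Since $2c-1\ge c$ and $\mathbb E(\chi_d^2)^2\le3d^2$,
$$\|y_r\|_{L^2}\le\frac{\sqrt c\,\nu}\lambda\sqrt{\frac sr},\qquad\|y_r\|_{L^4}\le3^{1/4}\,\frac{\sqrt c\,\nu}\lambda\sqrt{\frac sr}.\tag{11}$$

Set $\xi_s=-\nabla F_x(\bar\theta_s)$, so that $\bar\theta_s$ minimizes $F_x+\langle\xi_s,\cdot\rangle$. Equation (3) gives $\lambda r\,d\theta_r=-c\,(\nabla F_x(\theta_r)\,dr+\Delta\,dW_r)$. Integrating by parts over $(0,s]$, which (11) justifies at $0$, we find
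$$\xi_s-\frac{\Delta W_s}s=\frac\lambda c(\theta_s-\bar\theta_s)+\Big[\frac1s\int_0^s\nabla F_x(\theta_r)\,dr-\nabla F_x(\bar\theta_s)\Big].$$
By (11), the first term has $L^2$ norm at most $3\nu/\sqrt c$.

In the bracket, the linear part of $\nabla F_x$ at $\theta_x^*$ cancels. The remainder at $\theta_x^*+y$ has norm at most
$$\min\big(M_2|y|,\;M_3|y|^2/2\big)\le\sqrt{M_2M_3/2}\;|y|^{3/2}.$$
By Jensen's inequality, the bracket has norm at most $\sqrt{2M_2M_3}\cdot\frac1s\int_0^s|y_r|^{3/2}dr$. By (11), its $L^2$ norm is at most
$$4\cdot3^{3/8}\sqrt{2M_2M_3}\,\big(\sqrt c\,\nu/\lambda\big)^{3/2}\le9c^{3/4}\nu\sqrt{M_2M_3\nu/\lambda^3}.$$

Since $\|\Delta W_s/s\|_{L^2}=\nu$, this proves the bound on $\xi_s$. Finally, strong convexity gives $G_x(\bar\theta_s)\le|\xi_s|^2/(2\lambda)$. The mean of the right side is at most $(1+\omega)^2\nu^2/(2\lambda)=(1+\omega)^2\mathcal R(s)$. ∎
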